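# Consensus Control for Linear Systems with Non-reciprocal Weights: A Sharper Interval Bound on the Energy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control energy that identical linear agents need to reach consensus by static feedback of relative states on a connected undirected graph. The agents are stabilizable and unstable, with no eigenvalue on the imaginary axis. Zhang and Hu bounded this energy between $1$ and about $\sigma/2$ times the centralized optimum, where $\sigma$ is the least Laplacian eigenratio over symmetric, possibly negative, edge weights. We keep their control gain and let the two ends of an edge use different weights. For $N$ agents and maximum degree $\Delta$, we obtain the factor $(\Delta\sigma)^{2/3}$ times a fixed power of $\log N$, for all initial states. No symmetric design with a common gain gets below $\sigma/4$. With the same logarithmic loss we also obtain the factor $D+N^{2/3}$, where $D$ is the diameter. Conversely, every static linear relative-state controller has a factor at least $\max\{(\sigma/\Delta)^{1/3},D/\log 2N\}$ times a constant that depends on the agent model. The bounds match up to logarithms when $D\ge N^{2/3}$. Whether the exponent $2/3$ of $\sigma$ is optimal remains open.

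## 1 Introduction

Unstable agents must spend control energy to stay together. If each agent measures only its differences from a few neighbours, the group generally spends more than a centralized controller would. This paper asks how large that loss has to be under static linear feedback. We call the worst ratio of the two energies over all initial states the *energy factor*.

Thunberg and Hu (2016) found the centralized optimum. Zhang and Hu (2016, Theorem 2) bounded the energy of a Riccati-based controller on a given graph by an interval. They then minimized its upper end over symmetric edge weights, which gives the factor $\sigma^2/(2\sigma-1)$. Theorem 10 of Jiao, Trentelman and Camlibel (2018), with zero state weight, gives $(\sigma+1)^2/(4\sigma)$ in the limit. Both factors are linear in $\sigma$. Chen and Chen (2020) optimize a modified criterion based on a network approximation.

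Asymmetric weights are known to improve convergence rates on platoons and lattices (Barooah, Mehta and Hespanha, 2009; Hao and Barooah, 2012). A better rate need not save energy, since asymmetry can cause amplification that is exponential in the number of agents (Herman et al., 2015). Lifted Markov chains also speed up averaging by directed motion, but they need additional states (Chen, Lovász and Pak, 1999; Jung, Shah and Shin, 2009).

Our main result, Theorem 9, is a new interval for the best factor $\gamma^*$ of a static linear relative-state controller. For stabilizable, unstable agents without imaginary eigenvalues on a connected graph,

$$
c\max\Big\{\Big(\frac{\sigma}{\Delta}\Big)^{1/3},\frac{D}{\log 2N}\Big\}\le\gamma^*\le C(\log 2N)^C\min\big\{(\Delta\sigma)^{2/3},\,D+N^{2/3}\big\}.
$$

Here $C$ is absolute and $c>0$ depends on the agent model. The controller behind the upper bound has three properties.

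1. It uses the same measurements and gain as that of Zhang and Hu. Only the weights change, and they depend on the graph alone.
2. It beats every symmetric design with a common gain once $\sigma/\Delta^2$ exceeds a fixed polylogarithm of $N$.
3. It is optimal up to logarithms when $D\ge N^{2/3}$. On a path, the factor falls from order $N^2$ to order $N$, up to logarithms.

The construction borrows several tools. Finding a minor by sampling paths of small quadratic congestion is an idea of Biswal, Lee and Rao (2010), and a subdivision step like ours appears in Korhonen and Lokshtanov (2024). Our paths come from a standard entropy estimate for the heat kernel; compare Benjamini et al. (2015) and the bounds on electrical flows of Schild, Rao and Srivastava (2018). We split trees into paths as in Harel and Tarjan (1984).

Section 2 collects notation and cited facts, and Section 3 states the problem. Sections 4.1 and 4.2 give a scalar reduction and the lower bounds. Sections 4.3–4.5 construct the weights, and Section 4.6 proves the interval bound. Section 5 concludes.

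## 2 Notations and Preliminaries

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected. It has $N\ge2$ nodes, maximum degree $\Delta$ and diameter $D$. We write $\mathcal N(i)$ for the neighbours of $i$, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. The notation $a\lesssim b$ means $a\le C(\log 2N)^Cb$ for an absolute constant $C$.

Weights $w_{ij}$, $j\in\mathcal N(i)$, define the Laplacian $(L_wx)_i=\sum_jw_{ij}(x_i-x_j)$. We do not require $w_{ij}=w_{ji}$. The unweighted Laplacian is $L_u$. Let $\sigma$ be the minimum of $\lambda_N(L_w)/\lambda_2(L_w)$ over symmetric real weights that make $L_w$ positive definite on $\mathbf 1^\perp$. Such weights satisfy $|w_{ij}|\le\lambda_N(L_w)$, so $L_w\preceq\lambda_N(L_w)L_u$. Since also $\lambda_N(L_u)\le2\Delta$,

$$1/\sigma\le\lambda_2(L_u)\le2\Delta/\sigma.\tag{1}$$

A graph is an *$h$-expander* if at least $h|U|$ edges leave each set $U$ of at most half its nodes. We use three published facts.

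**(F1)** There is $h>0$ such that cubic $h$-expanders exist for every sufficiently large even number of nodes (Bollobás, 1988). We fix this $h$. An $h'$-expander with degrees at most three has $\lambda_2\ge h'^2/6$ (Mohar, 1989).

**(F2)** Every bridgeless graph has an orientation and edge values $f_e\in\{1,\dots,5\}$ such that inflow equals outflow at each node (Seymour, 1981).

**(F3)** Suppose that the supplies of a directed graph can be routed fractionally to $k$ sinks, with at most $K_0$ units passing through each node, sinks included. Then they can be routed so that each node uses only one outgoing arc and each sink receives at most $K_0(1+\log k)$ units (Chen et al., 2007).

For a scalar signal we put $\|y\|_*^2=\int_0^\infty e^ty(t)^2dt$.

## 3 Problem Formulation

The agents and their controllers are

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=\sum_{j\in\mathcal N(i)}K_{ij}(x_i-x_j).\tag{2}$$

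Throughout, $(A,B)$ is stabilizable, and $A$ is not Hurwitz and has no eigenvalue on the imaginary axis. Let $P_0\succeq0$ be the stabilizing solution of

$$A^TP_0+P_0A=P_0BB^TP_0.\tag{3}$$

Its kernel is the stable subspace of $A$. With stacked vectors $X$ and $U$, put

$$J(X_0)=\int_0^\infty U^TU\,dt,\qquad J_0(X_0)=X_0^T(\Pi\otimes P_0)X_0 .$$

By (3), $\frac d{dt}J_0(X)=\|U+(\Pi\otimes B^TP_0)X\|^2-\|U\|^2$. Hence $J\ge J_0$ whenever consensus is reached, and $J_0$ is the centralized optimum.

The energy factor of a controller that reaches consensus from every initial state is the least $\gamma\in[1,\infty]$ with $J\le\gamma J_0$ for all $X_0$. Its infimum over the controllers (2) is $\gamma^*$. The problem of Zhang and Hu restricts the gains to $K_{ij}=w_{ij}K$ with $w_{ij}=w_{ji}$.

## 4 Main Results

### 4.1 A Control That Guarantees Consensus

We use the gains $K_{ij}=-w_{ij}B^TP_0$. Their energy is determined by the scalar system $\dot x=-L_wx$.

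**Proposition 1.** *Suppose that $0$ is a simple eigenvalue of $L_w$ and that all others have real part greater than $1/2$. Define the symmetric matrix $Z$ by $x(0)^TZx(0)=\sum_i\|\dot x_i\|_*^2$, where $\dot x=-L_wx$. Then the agents reach consensus and $J(X_0)=X_0^T(Z\otimes P_0)X_0$. In particular, the energy factor is at most $\|Z\|$.*

**Proof.** Let $\operatorname{Re}\mu>1/2$ and $(A-\mu BB^TP_0)v=\lambda v$ with $v\neq0$. By (3),

$$2\operatorname{Re}\lambda\;v^*P_0v=-(2\operatorname{Re}\mu-1)\|B^TP_0v\|^2 .$$

If $\operatorname{Re}\lambda\ge0$, then $B^TP_0v=0$. This makes $\lambda$ an eigenvalue of the Hurwitz matrix $A-BB^TP_0$, a contradiction. Triangularizing $L_w$ modulo $\mathbf 1$ now proves consensus.

We have $Z\mathbf 1=0$ and $Z-L_w^TZ-ZL_w=-L_w^TL_w$. Therefore

$$\tfrac d{dt}X^T(Z\otimes P_0)X=X^T\big((Z-L_w^TZ-ZL_w)\otimes P_0BB^TP_0\big)X=-\|U\|^2 .$$

Integrate, and note that $Z\preceq\|Z\|\Pi$. ∎

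### 4.2 Lower Bounds on the Energy Cost

**Theorem 2.** *There is $c=c(A,B)>0$ such that the energy factor $\gamma$ of every controller (2) that reaches consensus satisfies:*

*(a) $\gamma\ge c(\sigma/\Delta)^{1/3}$;*

*(b) $\gamma\ge cD/\log 2N$;*

*(c) $\gamma>\sigma/4$, if $K_{ij}=w_{ij}K$ with $w_{ij}=w_{ji}$.*

**Proof.** Assume $\gamma<\infty$ and write $U=\mathcal KX$. Since $J\le\gamma J_0$, the matrix $\mathcal K$ vanishes on $(\ker P_0)^N$. We may therefore factor out the stable subspace and choose coordinates with $P_0=I$. Then all eigenvalues of $A$ have positive real part, $(A,B)$ is controllable, and $A+A^T=BB^T$.

Let $\mathcal A=I\otimes A+(I\otimes B)\mathcal K$ and $J=X_0^THX_0$. Then

$$\mathcal A^TH+H\mathcal A=-\mathcal K^T\mathcal K,\qquad \Pi\otimes I\preceq H\preceq\gamma I.\tag{4}$$

Thus $\|\mathcal K\|^2\le2\gamma(\|A\|+\|B\|\|\mathcal K\|)$. Hence $\|\mathcal K\|$, $\|\mathcal A\|$ and $\|A\|$ are at most $C_0\gamma$, with $C_0=C_0(A,B)$.

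(a) Take unit vectors with $L_uv=\lambda_2(L_u)v$ and $A\xi=\mu\xi$, and put $X=v\otimes\xi$. By (4) and Cauchy–Schwarz,

$$\operatorname{Re}\mu\;X^*HX\le(X^*HX)^{1/2}\sqrt\gamma\,\|B\|\,\|\mathcal KX\|.$$

Here $X^*HX\ge1$. Each block row of $\mathcal K$ has norm at most $\|\mathcal K\|$, so $\|\mathcal KX\|^2\le2\|\mathcal K\|^2\lambda_2(L_u)$. Now apply (1).

(b) Choose nodes $i,j$ at distance $D$ and a real unit vector $\xi$. Start the agents within distance $D/2$ of $j$ at $\xi$, and the others at $0$. For $k<D/2$, blocks $j$ and $i$ of $\mathcal A^kX_0$ are $A^k\xi$ and $0$. At $t=D/(2eC_0\gamma)$ we have

$$\sum_{k\ge D/2}(C_0\gamma t)^k/k!\le e^{-D/2}e^{eC_0\gamma t}=1.$$

So $\|x_j(t)-x_i(t)-e^{At}\xi\|\le3\sqrt N$. Moreover,

$$\tfrac12\|x_j(t)-x_i(t)\|^2\le J_0(X(t))\le J(X_0)\le\gamma N .$$

It follows that $e^{t\operatorname{Re}\mu}\le\|e^{At}\|\le5\sqrt{\gamma N}$. This proves (b) if $\gamma\le N$, and otherwise (b) is immediate.

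(c) Put $\theta=\operatorname{tr}B^TB=2\operatorname{tr}A$. For an eigenvalue $\lambda$ of $L_w$ on $\mathbf 1^\perp$, put $y=-\lambda\operatorname{tr}(KB)/\theta$. Let $W\succ0$ be the controllability Gramian of $(A+\lambda BK,B)$. Its Lyapunov equation gives $\operatorname{tr}(B^TW^{-1}B)=(2y-1)\theta$, so $y>1/2$.

Starting this mode at the columns of $B$ gives $\lambda^2\operatorname{tr}(KWK^T)\le\gamma\theta$. By Cauchy–Schwarz, $y^2\le\gamma(2y-1)$, and so $\gamma>y/2$. The numbers $y$ are proportional to the eigenvalues and all exceed $1/2$. The largest therefore exceeds $\sigma/2$. ∎

### 4.3 Edge Weights for the Followers

From now on all states are scalar, as in Proposition 1. Most agents will be *followers*, each of which listens to one parent.

**Lemma 3.** *Let $\dot x_j=q(x_{j-1}-x_j)$ for $j=1,\dots,k$, with $q\ge2k$. Put $E=q\|x_0\|_*^2+\sum_{j\ge1}x_j(0)^2$. Then $q\|x_j\|_*^2\le2E$ for each $j$, and $\sum_{j\ge1}\|\dot x_j\|_*^2\le2qE$.*

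**Proof.** Assume $E<\infty$. Integrating the derivative of $e^tx_j^2$ gives

$$(q-1)\|x_j\|_*^2+q^{-1}\|\dot x_j\|_*^2=q\|x_{j-1}\|_*^2+x_j(0)^2 .$$

Induction gives $q\|x_j\|_*^2\le(1-1/q)^{-j}E\le2E$. Summing the identities gives $q^{-1}\sum_j\|\dot x_j\|_*^2\le E+2kE/q\le2E$. ∎

**Lemma 4.** *Let $g\ge1$. Consider a tree with root $r$, depth at most $g$, and $n\le\min\{g^2,N\}$ other nodes. There are rates $q_v\ge2$ such that the system $\dot x_v=q_v(x_{\mathrm{parent}(v)}-x_v)$, $v\neq r$, satisfies*

$$\sum_{v\ne r}\|\dot x_v\|_*^2\lesssim g\sum_{v\ne r}x_v(0)^2+n\big(a^2+\|x_r-a\|_*^2\big)$$

*for all initial states, root signals $x_r$ and constants $a$.*

**Proof.** *The rates.* Let $n_v$ be the size of the subtree at $v\ne r$. Say that $v$ has class $k$ if $2^k\le n_v<2^{k+1}$. A node has at most one child in its own class. So the nodes of class $k$ form downward paths, which we call *strands*, and their top nodes have disjoint subtrees. A strand has $d\le\min\{g,2^k\}$ nodes.

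Put $\beta=2^k/g\le g$, and give the $j$th node from the top of the strand the rate

$$q=2(1+\log_2N)^2\big(\beta+2^{\lceil\log_2j\rceil}\big).$$

Then $\beta+j\le q\lesssim\beta+j\lesssim g$. The sum of $1/q$ along any downward path is at most $1/2$.

*Transfer functions.* Let $u$ be a proper ancestor of $v$. The transfer function from $x_u$ to $x_v$ is $G_{uv}(s)=\prod_l q_l/(s+q_l)$, where $l$ runs over the path from $u$ to $v$ without $u$. On the line $\operatorname{Re}s=-1/2$ we have $|s+q|^2\ge(1-1/q)(q^2+|s|^2)$. Hence, on that line,

$$|sG_{uv}(s)|^2\le\rho_{uv}:=2\Big(\sum_lq_l^{-2}\Big)^{-1}.\tag{5}$$

For $0\le i<j$,

$$\sum_{l=i+1}^j(\beta+l)^{-2}\ge\frac{j-i}{(\beta+i+1)(\beta+j+1)}.$$

Therefore, if $u$ lies above the nodes $i+1,\dots,d$ of a strand, their values $\rho_{uv}$ sum to

$$\lesssim(\beta+i+1)(\beta+d).\tag{6}$$

For a whole strand, $(\beta+1)(\beta+d)\le4\cdot2^k$. Summing over the classes, the whole strands inside a subtree of size $n'$ contribute $\lesssim n'$.

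*Response to the root.* Let the initial states be zero. We have shown that $\sum_v\rho_{rv}\lesssim n$. By (5) and Plancherel's theorem on $\operatorname{Re}s=-1/2$, the input $x_r-a$ costs $\lesssim n\|x_r-a\|_*^2$. The constant input $a$ costs $\lesssim na^2$, because $\frac1{2\pi}\int|s|^{-2}d\omega=1$ on that line.

*Response to the initial states.* Let $x_r=0$. Call the nodes of a strand that share one rate a *block*. Blocks with the same class and rate have disjoint sets of descendants, and there are $\lesssim1$ such types. By superposition, it suffices to treat an initial state supported on one block.

Let this block have rate $q$, and let the initial state have squared norm $E$. By Lemma 3, the block itself costs at most $2qE\lesssim gE$, and each of its signals satisfies $\|x_u\|_*^2\le2E/q$. Every other descendant $v$ is driven by its last ancestor $u$ in the block. By (6), the sum of $\rho_{uv}$ over the rest of the strand is $\lesssim qg$. Over the other strands it is $\lesssim2^k\le qg$. So these descendants cost $\lesssim gE$. ∎

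### 4.4 Edge Weights for the Core

Following a single leader costs a factor of order $N$, because the leader's initial state moves everyone. We therefore build a *core* that averages many initial states. It consists of small, strongly coupled *hubs* joined by one-way *lanes*.

Let $b\ge1$ be an integer and $m\ge b^3$. A *$(b,m)$-partition* is a partition of $\mathcal V$ by trees $T_\alpha\subset\mathcal G$ with $b\le|T_\alpha|\le m$, of one of two kinds:

- There is one tree, and its diameter is at most $m/b$.
- All trees have diameter at most $\sqrt m/2$. They are indexed by the nodes of a bridgeless $(h/4)$-expander $\Gamma$ with degrees at most three. Trees with adjacent indices are joined by an edge of $\mathcal G$.

**Proposition 5.** *If $\mathcal G$ has a $(b,m)$-partition, then some nonnegative weights satisfy the hypothesis of Proposition 1 with $\|Z\|\lesssim m/b$.*

**Proof.** *Step 1: the weights.* Fix one joining edge for each edge of $\Gamma$. Each tree contains at most three ends of joining edges. It therefore has a centre from which the tree paths to these ends are disjoint apart from the centre. Each edge $e$ of $\Gamma$ thus becomes a path between two centres, and these paths are internally disjoint. If there is only one tree, choose any centre; there are then no paths.

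The hub $S_\alpha$ is a subtree of $T_\alpha$ with $b$ nodes that contains the centre. The lane $e$ consists of the nodes of path $e$ outside the hubs. It has at most $\sqrt m$ nodes. Hubs and lanes form the core.

Let $F=\kappa m$, where the absolute constant $\kappa\ge2$ will be fixed in Step 2. Define coefficients $c_{ij}$ on the core by adding two contributions.

- Orient $\Gamma$ by (F2). If $j$ immediately precedes $i$ on path $e$, add $f_eF$ to $c_{ij}$.
- Root each hub at its centre. If a hub edge $\{i,j\}$ has $n'$ hub nodes below it, add $Fn'(1+\log b)$ to both $c_{ij}$ and $c_{ji}$.

Put $\pi_i=m/b$ on the hubs and $\pi_i=f_e\sqrt m$ on lane $e$, and set $w_{ij}=c_{ij}/\pi_i$. Each lane node then follows its predecessor at rate $q=\kappa\sqrt m$. A hub has $\pi$-mass $m$, and a lane has $\pi$-mass at most $5m$.

The remaining nodes of each $T_\alpha$ form trees that hang from core nodes. Give them the rates of Lemma 4 with $g=m/b$. This is allowed since $m\ge b^2$. All other weights are zero.

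*Step 2: decay on the core.* In this step, $C$ denotes absolute constants that do not depend on $\kappa$. Write $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. Since $\sum_jc_{ij}=\sum_jc_{ji}$, the $\pi$-weighted mean $\bar x$ is constant in time, and

$$\tfrac d{dt}\|x-\bar x\|_\pi^2=-\mathcal D,\qquad\mathcal D=\sum_{i,j}c_{ij}(x_i-x_j)^2 .$$

Let $\mathcal D_\alpha$ collect the terms with $i\in S_\alpha$, and let $y_\alpha$ be the mean of $x$ on $S_\alpha$. The numbers $n'$ are distinct along a path from the centre, so their reciprocals sum to at most $1+\log b$. Cauchy–Schwarz gives

$$F(x_i-x_j)^2\le4\mathcal D_\alpha\qquad(i,j\in S_\alpha).\tag{7}$$

In $m\dot y_\alpha$, the symmetric contributions cancel and those along each path telescope. What remains is a bounded number of differences, each within the hub or across an edge entering it, with coefficients at most $5F$. Thus

$$(m\dot y_\alpha)^2\le CF\mathcal D_\alpha.\tag{8}$$

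Consider a lane $e$ from hub $\alpha$ to hub $\alpha'$. Number its nodes $1,\dots,k$, and let $0$ and $k+1$ be the adjacent hub nodes. Put $z_j=x_j-y_\alpha$ and

$$V_e=\sum_{j=1}^k\pi_j\Big(2-\frac jk\Big)z_j^2,\qquad\mathcal R_e=F\Big(z_k^2+\frac1k\sum_{j=1}^kz_j^2\Big).$$

If $k=0$, put $V_e=0$ and $\mathcal R_e=Fz_0^2$. For $k\ge1$ we have $\frac d{dt}z_j^2\le q(z_{j-1}^2-z_j^2)-2z_j\dot y_\alpha$. Summation by parts gives

$$\dot V_e\le f_eF\Big(2z_0^2-\frac{z_k^2}2-\frac1{2k}\sum_{j=1}^kz_j^2+\frac{4|\dot y_\alpha|}q\sum_{j=1}^k|z_j|\Big).$$

The last term in the bracket is at most $\frac1{4k}\sum_jz_j^2+16(k/q)^2\dot y_\alpha^2$, and $k/q\le m/F$. By (7) and (8), for all $k\ge0$,

$$\dot V_e\le C\mathcal D_\alpha-\mathcal R_e/4 .$$

Put $\mathcal R=\mathcal D+\sum_e\mathcal R_e$. For a suitable absolute $C_1\ge1$, the function $V=C_1\|x-\bar x\|_\pi^2+4\sum_eV_e$ satisfies

$$\dot V\le-\mathcal R,\qquad\|x-\bar x\|_\pi^2\le V\le C\|x-\bar x\|_\pi^2 .$$

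Next, $y_\alpha-y_{\alpha'}=-z_k+(x_k-x_{k+1})+(x_{k+1}-y_{\alpha'})$. So the sum of $F(y_\alpha-y_{\alpha'})^2$ over the edges of $\Gamma$ is at most $C\mathcal R$. By (F1), $F\sum_\alpha(y_\alpha-\bar y)^2\le C\mathcal R$, where $\bar y$ is the average of the $y_\alpha$. Together with (7) and the masses of hubs and lanes, this gives

$$V\le C\|x-\bar y\|_\pi^2\le C\mathcal R/\kappa .$$

Fix $\kappa$ so that $V\le\mathcal R/2$. Then $\dot V\le-2V$. Hence the core has a simple zero eigenvalue, and its other eigenvalues have real part at least $1$. The followers add the eigenvalues $q_v\ge2$, so the hypothesis of Proposition 1 holds. Also $\frac d{dt}(e^tV)\le-e^t\mathcal R/2$, and therefore

$$\int_0^\infty e^t\mathcal R\,dt\le C\|x(0)\|_\pi^2.\tag{9}$$

*Step 3: the energy.* Since $m\ge b^3$, every core node satisfies

$$\textstyle\sum_jc_{ij}\lesssim\pi_i^2.\tag{10}$$

Cauchy–Schwarz gives $\sum_{i\in\text{core}}\dot x_i^2\lesssim\mathcal D$. By (9), the core costs $\lesssim\|x(0)\|_\pi^2$.

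Let $n_i$ be the number of followers below the core node $i$, and apply Lemma 4 with $a=\bar x$. Since $\sum_i\pi_i\ge N$, we have $N\bar x^2\le\|x(0)\|_\pi^2$. It remains to bound $\sum_in_i\|x_i-\bar x\|_*^2$. The $n_i$ sum to at most $m$ on each hub and at most $2m$ on each lane.

For $i\in S_\alpha$, (7) gives

$$m(x_i-\bar x)^2\le4\mathcal D_\alpha+2\sum_{j\in S_\alpha}\pi_j(x_j-\bar x)^2 .$$

For node $j$ of a lane, Lemma 3 gives

$$m\|x_j-\bar x\|_*^2\le2m\|x_0-\bar x\|_*^2+2\sum_{l=1}^k\pi_l(x_l(0)-\bar x)^2,$$

where $0$ is the preceding hub node. Summing over hubs and lanes and using (9), we get $\sum_in_i\|x_i-\bar x\|_*^2\le C\|x(0)\|_\pi^2$. Finally $\pi_i\le5m/b$, so the total energy is $\lesssim(m/b)\|x(0)\|^2$. ∎

### 4.5 Partitioning the Graph

Put $\tau=\Delta\sigma$. We first find short random paths that rarely meet.

**Lemma 6.** *For all nodes $a,a'$ there is a random path $\mathcal P(a,a')$ from $a$ to $a'$ whose length is always $\lesssim\sqrt\tau$. Let $p_v$ be the probability that it contains $v$ when $a,a'$ are independent and uniform. Then $\max_vp_v\lesssim\tau/N$ and $\sum_vp_v^2\lesssim\tau/N$.*

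**Proof.** Let $\rho(t)=e^{-tL_u}e_a$ and $t_0=\sigma\log8N$. Start a walk at $a$ that jumps from $i$ to a neighbour $j$ at rate $(1-\rho_j/\rho_i)_+$. By the forward equation, its law at time $t$ is $\rho(t)$. By (1), $\|\rho(t_0)-\mathbf 1/N\|_1\le1/8$.

Define $m_v(a)$, $R_v(a)$ and $I_v(a)$ by applying $\int_0^{t_0}\sum_{j\in\mathcal N(v)}(\cdot)\,dt$ to

$$|\rho_v-\rho_j|,\qquad\rho_v+\rho_j,\qquad\frac{(\rho_v-\rho_j)^2}{\rho_v+\rho_j},$$

respectively. The expected number of jumps into $v$ is at most $m_v(a)$. Moreover $m_v\le R_v$ and $m_v^2\le R_vI_v$. The heat kernel is doubly stochastic, so $\sum_vR_v(a)$ and $\sum_aR_v(a)$ are both at most $2\Delta t_0$.

The entropy of $\rho$ grows at rate $\sum_{\{i,j\}\in\mathcal E}(\rho_i-\rho_j)(\log\rho_i-\log\rho_j)$ and never exceeds $\log N$. Since $2(x-y)^2/(x+y)\le(x-y)(\log x-\log y)$, we get $\sum_vI_v(a)\le\log N$. By Cauchy–Schwarz,

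$$\sum_vm_v(a)\lesssim\sqrt\tau,\qquad\sum_am_v(a)\lesssim\tau,\qquad\sum_v\Big(\sum_am_v(a)\Big)^2\lesssim\tau N .$$

Couple the walks from $a$ and $a'$ so that their endpoints agree with probability at least $7/8$. Condition on the event that they agree and that each walk makes at most eight times its expected number of jumps. This event has probability at least $1/2$. Choose $\mathcal P(a,a')$ within the union of the two walks. Then $p_v\le\frac4N\big(1+\sum_am_v(a)\big)$, and the claims follow. ∎

The next lemma adds a depth bound to (F3).

**Lemma 7.** *Consider a directed graph with at most $N$ nodes, some of which are sinks. Suppose that each other node can send one unit to the sinks along paths of length at most $\ell$, with at most $K_0$ units through any node in total. Then there is a spanning forest rooted at the sinks with depth $\lesssim\ell$ and $\lesssim K_0$ non-sink nodes in each tree.*

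**Proof.** Replace each node by an arc of capacity $2K_0$ and cost $0$, with its supply at the tail. Give the original arcs cost $1$ and infinite capacity. Join the sinks to a common destination by arcs of cost $0$ and infinite capacity.

Take a flow of minimum cost. By linear programming duality there is a potential $\phi$, zero at the destination, with two properties. Its drop along an arc is at least the cost if the arc carries flow. Its drop is at most the cost if the arc is not saturated.

For $t\ge0$ put $\psi=(\phi-t)_+$. Let $\Phi$ be the sum of $\psi$ over the sources, let $\nu(t)$ count the sources with $\phi>t$, and let $\Sigma$ be the sum of the drops of $\psi$ along saturated arcs. The optimal flow uses only arcs on which $\psi$ does not increase, so $\Phi\ge2K_0\Sigma$. The given paths from the $\nu(t)$ sources yield $\Phi\le\ell\nu(t)+K_0\Sigma$. Hence $\Phi\le2\ell\nu(t)$, which implies $\nu(t+4\ell)\le\nu(t)/2$.

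So $\phi\le4\ell\log_22N$ at every source. This bounds the length of every directed path in the support of the optimal flow. Apply (F3) to that support. ∎

**Proposition 8.** *Let $\sigma\ge\Delta^2$ and $b=\lceil\tau^{1/3}\rceil$. Then either $N\lesssim\tau$, or $\mathcal G$ has a $(b,m)$-partition with $m\lesssim\tau$.*

**Proof.** *Step 1: random connected sets.* Assume $N\ge b$. Root a spanning tree at a leaf, repeatedly cut off a lowest subtree with at least $b$ nodes, and add the remainder to the last piece. The pieces have between $b$ and $\Delta b$ nodes.

For each node $a$, fix a connected set $Q(a)\ni a$ of $b$ nodes within its piece. For uniform $a$, the probabilities $p'_v=\Pr(v\in Q(a))$ are at most $\Delta b/N$ and sum to $b$. Since $\Delta\le\tau^{1/3}$, we have $\sum_vp_v'^2\le4\tau/N$. With $r_v=3p_v+p'_v$, Lemma 6 gives

$$\eta:=\max_vp_v+\sum_vr_v^2\lesssim\tau/N .$$

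Fix $\epsilon>0$ small in terms of $h$, and let $M$ be the largest even integer not exceeding $\epsilon/(3\eta)$. If $M$ is below a suitable absolute constant, then $N\lesssim\tau$. Otherwise $N/M\lesssim\tau$, and we take a cubic $h$-expander $\Gamma_0$ on $M$ nodes.

For each node $\alpha$ of $\Gamma_0$ and each incident edge $e$, choose independent uniform nodes $a_\alpha$ and $a_{\alpha e}$ of $\mathcal G$. With independent choices of the paths, put

$$Y_\alpha=Q(a_\alpha)\cup\bigcup_{e\ni\alpha}\mathcal P(a_\alpha,a_{\alpha e}),\qquad Y_e=\mathcal P(a_{\alpha e},a_{\alpha'e})\quad(e=\{\alpha,\alpha'\}).$$

These $5M/2$ sets are connected, and each contains $v$ with probability at most $r_v$. Two of them are independent unless they belong to a node and an incident edge. So a given set meets a non-incident set with probability at most $5M\eta/2\le\epsilon$.

For $Y\subset\mathcal V$, define

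$$\Lambda(Y)=\sum_\alpha\frac1N\sum_{a\in\mathcal V}\Pr\big(\mathcal P(a,a_\alpha)\text{ meets }Y\big),$$

where the probability refers to a fresh path. Each of our sets depends on at most one $a_\alpha$, so its expected $\Lambda$ is at most $1+M\eta\le2$. Call it *bad* if it meets a non-incident set or has $\Lambda>2/\epsilon$. Each set is bad with probability at most $2\epsilon$. So with probability at least $1/2$, at most $10\epsilon M$ sets are bad.

For a single node $v$, $\Lambda(\{v\})$ is a sum of independent variables in $[0,1]$ with total mean $Mp_v\le1$. Hence $\mathbb E\,e^{\Lambda(\{v\})}\le e^2$. With probability at least $1-e^{-2}$, all nodes therefore have $\Lambda(\{v\})\le4+\log N$. Fix an outcome with both properties.

*Step 2: removing the bad sets.* This is the usual pruning of an expander. Delete each edge of $\Gamma_0$ that is bad or has a bad end. At most $30\epsilon M$ edges are lost. In the resulting graph, take a maximal set $U$ with $|U|\le M/2$ and at most $h|U|/4$ leaving edges. Expansion of $\Gamma_0$ gives $|U|\le40\epsilon M/h$.

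Deleting $U$ leaves an $(h/4)$-expander $\Gamma_1$. Indeed, suppose that a set $U'$ violates this. By maximality, $M/2<|U\cup U'|\le2M/3$. At most $hM/6+30\epsilon M$ edges of $\Gamma_0$ then leave $U\cup U'$, whereas at least $hM/3$ must. This is impossible for small $\epsilon$.

Each bridge of $\Gamma_1$ cuts off at most $4/h$ nodes. For large $M$, the maximal pieces cut off in this way are disjoint, and each is attached to a node outside all of them. Delete these pieces. The remaining graph $\Gamma$ is a bridgeless $(h/4)$-expander with at least $|\Gamma_1|/(1+12/h)$ nodes. It has no bad node or edge.

For each edge $e=\{\alpha,\alpha'\}$ of $\Gamma$, choose a subpath of $Y_e$ from $Y_\alpha$ to $Y_{\alpha'}$ whose interior avoids both. Add this interior to one of the two sets. We obtain disjoint connected sets $W_\alpha\ni a_\alpha$ with $b\le|W_\alpha|\lesssim\sqrt\tau$. Sets with adjacent indices are joined by an edge, and $\Lambda(W_\alpha)\le8/\epsilon$.

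*Step 3: attaching the other nodes.* Contract each $W_\alpha$ to a sink. Every other node $a$ sends $1/|\Gamma|$ units towards each $a_\alpha$, $\alpha\in\Gamma$. The flow is split according to the law of $\mathcal P(a,a_\alpha)$ and stops at the first sink it meets. The load on a node or sink $Y$ is at most $N\Lambda(Y)/|\Gamma|\lesssim\tau$.

Apply Lemma 7, and add a spanning tree of each $W_\alpha$. This gives trees $T_\alpha\supset W_\alpha$ that partition $\mathcal V$, with size $\lesssim\tau$ and diameter $\lesssim\sqrt\tau$. Since $b^3\le8\tau$, they form a $(b,m)$-partition for some $m\lesssim\tau$. ∎

### 4.6 The New Interval Bound

**Theorem 9.** *Let $(A,B)$ be stabilizable, with $A$ not Hurwitz and without eigenvalues on the imaginary axis. For every connected undirected graph with $N\ge2$ nodes,*

$$
c\max\Big\{\Big(\frac{\sigma}{\Delta}\Big)^{1/3},\frac{D}{\log 2N}\Big\}\le\gamma^*\le C(\log 2N)^C\min\big\{(\Delta\sigma)^{2/3},\,D+N^{2/3}\big\},
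$$

*where $C$ is absolute and $c=c(A,B)>0$. The upper bound is achieved by gains $K_{ij}=-w_{ij}B^TP_0$ whose weights depend only on the graph. The weights can be taken nonnegative if $\sigma\ge\Delta^2$.*

**Proof.** The lower bound is Theorem 2.

A breadth-first spanning tree is a $(b,m)$-partition for $b=\lceil N^{1/3}\rceil$ and $m=b^3+2Db$. Propositions 1 and 5 give a factor $\lesssim D+N^{2/3}$.

If $\sigma<\Delta^2$, the design of Zhang and Hu has factor $\sigma^2/(2\sigma-1)\le\sigma<\tau^{2/3}$. Otherwise apply Proposition 8. If it yields a partition, Propositions 1 and 5 give a factor $\lesssim m/b\lesssim\tau^{2/3}$. If instead $N\lesssim\tau$, then $D+N^{2/3}\lesssim\tau^{2/3}$, because $D\lesssim\sqrt\tau$ by Lemma 6. ∎

**Example 10.** On a path with $N$ nodes, (1) gives $\sigma\ge N^2/\pi^2$. By Theorem 2(c), every symmetric design with a common gain has a factor above $N^2/(4\pi^2)$. Theorem 9 shows that $\gamma^*$ is of order $N$, up to logarithms. It also shows that no connected graph on $N$ nodes is worse than this by more than logarithmic factors.

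**Example 11.** On the $r\times r$ grid, such symmetric designs have a factor above $r^2/(4\pi^2)$, while $\gamma^*$ is of order $r$ up to logarithms. The lower bound on $\gamma^*$ is Theorem 2(b).

For the upper bound, use the proof of Proposition 5 with a single hub. That proof uses the shape of the hub and the condition $m\ge b^3$ only through (7), (10) and $m\ge b^2$. Take a square box with $b=\lfloor\sqrt r\rfloor^2$ nodes as the hub, put $m=4r^2$, and attach the followers by shortest paths. Effective resistances in a square box are $O(\log 2N)$. So the coefficient $CF\log 2N$ on each edge of the box gives both (7) and (10). The factor is $\lesssim m/b\le16r$.

## 5 Conclusion and Future Work

The linear growth of the consensus energy in the eigenratio can be avoided by dropping the requirement that both ends of an edge use the same weight. For the agents of Section 3 on graphs of bounded degree, the best static factor lies between $\sigma^{1/3}$ and $\sigma^{2/3}$, up to constants and powers of $\log N$.

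The result is asymptotic, and we have not optimized the constants or the logarithms. The weights are designed centrally, and the agents converge to a weighted average of their free trajectories. We have also not determined the best exponent of $\sigma$ that holds for all graphs of bounded degree. Example 10 and Theorem 9 place it between $1/2$ and $2/3$.
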